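# THE COST OF ESTIMATING THE NUMBER OF COMPONENTS OF A NORMAL MIXTURE FROM ONE-DIMENSIONAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Mixtures of $k$-dimensional normal distributions with identity covariance, mixing ratios at least $1/M$ and means at least $\Delta\ge1$ apart are considered, for fixed $k\ge2$ and large $M$. Henna estimates the number of components by the largest of the numbers estimated on one-dimensional projections. Bounds are given for the worst-case sample size $N$ of the best estimator of this form whose probabilities of overestimation, summed over the projections, are at most $1/4$. For $k=2$, $\log N$ equals $1+M/\Delta^2+M^{3/5}/\Delta^{2/5}$ up to powers of $\log M$, and Henna's statistic on one random direction attains this rate. For every $k$ and $\Delta=M^\beta$ with $\beta>0$, $N$ is exponential in a power of $M$ exactly when $\beta<2-1/k$, although an unrestricted estimator needs only $O(M\log M)$ observations.

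*Key words and phrases:* Kakeya estimate, normal mixture, number of components, one-dimensional projection, sample size, Szemerédi–Trotter example.

## 1. Introduction

Let $n(x\mid\mu,I)$ be the $k$-dimensional normal pdf with mean $\mu$ and identity covariance, where $k\ge2$ is fixed. For an integer $M$ and $\Delta\ge1$, let $\mathcal G=\mathcal G_k(M,\Delta)$ be the class of mixtures

$$(1.1)\qquad f(x)=\sum_{i=1}^m p_i\,n(x\mid\mu_i,I),\qquad p_i\ge 1/M,\qquad \|\mu_i-\mu_j\|\ge\Delta\quad(i\ne j).$$

The number $m=m(f)\le M$ is to be estimated from an independent sample $X_1,\dots,X_n$. Continuing his work of 1985 and 2005, Henna estimates the number of components of $a_\gamma'X_1,\dots,a_\gamma'X_n$ for several directions $a_\gamma$ and takes the maximum. He proves strong consistency when enough directions are used. He closes by asking for the best directions, the best thresholds, and a correction for the underestimation caused by projecting.

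This paper determines how much such improvements can achieve. That a random direction keeps the means at distance of order at least $\Delta/m^2$ is a standard tool; see Moitra and Valiant (2010) and Liu and Zhang (2026). Liu and Zhang (2021) count point sources by a maximum over projections. Gassiat and Naulet (2026), improving Liu and Zhang (2026), obtain minimax rates for estimating $m$ when $\sqrt M\Delta\le1$. Their upper bound, applied on a random line, gives a sample size $\exp(CM\log M)$. The lower bounds in these works apply to all estimators and come from components which are already close in $\mathbb R^k$. We know of no earlier lower bound for the projection method on well-separated mixtures with a growing number of components.

Let $N_k(M,\Delta)$ be the least sample size at which some maximum of one-dimensional estimates is correct with probability at least $3/4$ throughout $\mathcal G$. The directions, their number and the one-dimensional rules are arbitrary. The one requirement is that the worst-case probabilities of overestimation sum to at most $1/4$ (Definition 2.1). For the plane, put

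$$(1.2)\qquad \Lambda=1+\frac{M}{\Delta^2}+\frac{M^{3/5}}{\Delta^{2/5}}.$$

We prove that, for large $M$ and all $\Delta\ge1$,

$$(1.3)\qquad c\,\Lambda/\log^2M\le\log N_2(M,\Delta)\le C\Lambda\log^6M .$$

The term $M/\Delta^2$ reflects the average density of the projected means and disappears at $\Delta=\sqrt M$. The last term comes from incidence geometry and persists up to $\Delta=M^{3/2}$. For example, when the means are $M$ standard deviations apart, simple clustering finds $m$ from $O(M\log M)$ observations, while the projection method needs $\exp(M^{1/5+o(1)})$.

For $k\ge3$ we find the rate, up to logarithms, when $\Delta\le M^{3/4-1/k}$, and we show that the critical exponent $3/2$ becomes $2-1/k$. For Henna's own statistic with thresholds above a constant, the lower bounds hold even if the directions are chosen after seeing the data.

Section 2 contains the definitions and three one-dimensional lemmas. Sections 3 and 4 give the lower and upper bounds, which are combined in Section 5. Section 6 treats two estimators of other forms, and Section 7 is a discussion. The two geometric results on which the bounds rest are proved in the appendices.

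## 2. Notations and preliminary lemmas

Positive constants $c,C$ depend only on $k$ and may change at each occurrence. Throughout, $M$ exceeds a constant depending on $k$. The standard normal pdf and cdf are $\phi$ and $\Phi$. A direction is a unit vector, and a random direction is uniform on the sphere. For a random direction $a$, $v\neq0$ and $w>0$,

$$(2.1)\qquad c\min(1,w/\|v\|)\le P\{|a'v|\le w\}\le Cw/\|v\|.$$

A set is $d$-separated if its points are at least $d$ apart. For a finite $\Omega\subset\mathbb R^k$, put

$$L(\Omega,a,w)=\max_t|\{x\in\Omega: t\le a'x\le t+w\}|.$$

Let $h_a$ and $H_a$ be the pdf and cdf of $Y_j=a'X_j$, and let $H_{n,a}$ be the empirical cdf. With $Y_{(\alpha)}$ the order statistics, Henna's one-dimensional estimator is

$$(2.2)\qquad \hat m_n(a)=\min\Big\{r:\inf_G S_n(G\mid a)<\frac{\lambda_r^2(n)}n\Big\},\qquad S_n(G\mid a)=\frac1n\sum_{\alpha=1}^n\Big\{G(Y_{(\alpha)})-\frac\alpha n\Big\}^2 .$$

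Here $G$ ranges over mixtures of at most $r$ translates of $\Phi$. Henna restricts the means to the projection of a compact or finite set containing the true means. Our arguments about (2.2) are unchanged by this restriction.

**DEFINITION 2.1.** A *projection estimator* is

$$\hat m_n=\sup_\gamma\psi_\gamma(a_\gamma'X_1,\dots,a_\gamma'X_n),$$

where $(a_\gamma,\psi_\gamma)$ is a finite or countable list of directions and measurable rules such that

$$(2.3)\qquad \sum_\gamma\alpha_\gamma\le\frac14,\qquad \alpha_\gamma=\sup_{f\in\mathcal G}P_f\{\psi_\gamma>m(f)\}.$$

The list may depend on $n,M,\Delta$. It may be drawn independently of the sample, provided (2.3) holds for every draw. $N_k(M,\Delta)$ is the least $n$ for which some projection estimator has $P_f\{\hat m_n=m(f)\}\ge3/4$ for all $f\in\mathcal G$.

Condition (2.3) is a finite-sample counterpart of Henna's Lemma 3.3, which says that eventually none of the projections used overestimates $m$.

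We use two published inequalities. For a fixed direction (Massart (1990)),

$$(2.4)\qquad P\{\sup_y|H_{n,a}(y)-H_a(y)|\ge t\}\le2e^{-2nt^2}.$$

Since half-spaces have Vapnik–Chervonenkis dimension $k+1$, there is $C_0=C_0(k)$ such that (Vershynin (2018), Theorem 8.3.23)

$$(2.5)\qquad \mathrm E D_n\le C_0/\sqrt n,\qquad D_n=\sup_{a,y}|H_{n,a}(y)-H_a(y)|.$$

The first lemma is a form of moment matching (compare Wu and Yang (2020)). It deletes one component without moving the others or making their ratios small.

**LEMMA 2.1.** *Let $J\ge1$ be an integer, and let $5J$ of the numbers $z_1,\dots,z_m$, counted with repetition, lie in an interval of length $\sqrt J$. Then there are $q_1,\dots,q_m$ with sum one, one of them zero and the others at least $1/(2m)$, such that*

$$(2.6)\qquad \sup_y\Big|\sum_{i=1}^m\Big(q_i-\frac1m\Big)F(y-z_i)\Big|\le\frac{5J}{m}e^{-J/6}\qquad(F=\phi,\ \Phi).$$

**PROOF.** We may assume $|z_i|\le\sqrt J/2$ for $i\le5J$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{5J}$ onto the span of the vectors $(z_i^r)_{i\le5J}$, $0\le r<J$. Its trace is at most $J$, so after relabelling $\Pi_{11}\le1/5$. Put $\sigma=(e_1-\Pi e_1)/(1-\Pi_{11})$. Then

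$$\sigma_1=1,\qquad \sum_{i>1}\sigma_i^2=\frac{\Pi_{11}}{1-\Pi_{11}}\le\frac14,\qquad \sum_i\sigma_iz_i^r=0\quad(0\le r<J).$$

Set $\sigma_i=0$ for $i>5J$ and $q_i=(1-\sigma_i)/m$. These ratios are as stated.

Fourier inversion gives $\|\phi^{(r)}\|_\infty\le(2\pi)^{-1}\int|t|^re^{-t^2/2}dt\le\sqrt{r!}$, so $\|F^{(J)}\|_\infty\le\sqrt{J!}$. By Taylor's theorem in $z_i$, the left side of (2.6) is at most

$$\frac{5J}m\,\frac{(J/4)^{J/2}}{\sqrt{J!}}\le\frac{5J}m\Big(\frac e4\Big)^{J/2}\le\frac{5J}me^{-J/6}.\qquad\square$$

The second lemma is a converse. Its rank argument goes back to Lindsay (1989), and Gassiat and Naulet (2026) also combine such an argument with Lagrange interpolation. We interpolate only locally, so that the exponent depends on the local crowding $\ell$ instead of $m$.

**LEMMA 2.2.** *Let $1\le\ell\le M$ and $H(y)=\sum_{i=1}^mp_i\Phi(y-z_i)$, with $p_i\ge1/M$ and $|z_i-z_j|\ge M^{-3}$ for $i\ne j$. Assume that no interval of length $\sqrt\ell$ contains more than $\ell$ of the $z_i$. Then every mixture $G$ of fewer than $m$ translates of $\Phi$ satisfies*

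$$\|H-G\|_\infty\ge\exp(-C\ell\log^2M).$$

**PROOF.** Put $K=192$, $R=K\sqrt\ell\log M$ and

$$b_i(\zeta)=e^{-(\zeta-z_i)^2/8}\prod_{j:\,0<|z_j-z_i|\le R}\frac{\zeta-z_j}{z_i-z_j}.$$

The product has $D\le\min(M,3K\ell\log M)$ factors. Each has modulus at most $M^3(1+r)$, where $r=|\zeta-z_i|$. Considering $r\le32M$ and $r>32M$ separately gives $(1+r)^D\le M^{2D}e^{r^2/32}$. Hence, with $A=\exp(15K\ell\log^2M)$,

$$(2.7)\qquad |b_i(x+\mathrm iy)|\le A\exp\{-3(x-z_i)^2/32+5y^2/32\}.$$

The matrix $B=(b_i(z_j))$ has unit diagonal. Its other entries vanish if $|z_j-z_i|\le R$, and otherwise have modulus at most $1/(2M)$ by (2.7). Thus $\|B-I\|\le1/2$.

Let $\nu,\nu^*$ be the mixing measures of $H,G$, and let $h,g$ be the pdf's. The matrix $(\int b_ib_j\,d\nu)=B\,\mathrm{diag}(p)B'$ has least eigenvalue at least $1/(4M)$, while $(\int b_ib_j\,d\nu^*)$ is singular. So some $b=b_ib_j$ has $|\int b\,d(\nu-\nu^*)|\ge1/(4M^2)$.

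Shift the contour in the Fourier transform $\hat b(t)$ by $2|t|$. Then (2.7) gives $|\hat b(t)|\le CA^2e^{-3t^2/4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\frac1{4M^2}\le\frac1{2\pi}\int|\hat b(t)|\,e^{t^2/2}\,|\hat h(t)-\hat g(t)|\,dt\le CA^2\|h-g\|_2 .$$

Finally, integration by parts gives $\|h-g\|_2^2\le2\|\phi^{(1)}\|_1\|H-G\|_\infty$. $\square$

The third lemma is a standard comparison of two distances.

**LEMMA 2.3.** *For a continuous cdf $G$ and $\delta=\|G-H_{n,a}\|_\infty$,*

$$(\delta-1/n)_+^3/8\le S_n(G\mid a)\le\delta^2 .$$

**PROOF.** The number $\delta^*=\max_\alpha|G(Y_{(\alpha)})-\alpha/n|$ lies between $\delta-1/n$ and $\delta$, which gives the upper bound. Suppose $\alpha/n-G(Y_{(\alpha)})=\delta^*>0$. Then $\alpha\ge n\delta^*$, and by monotonicity the discrepancy is at least $\delta^*/2$ at every index $\alpha-j$ with $0\le j\le n\delta^*/2$. For the opposite sign, use the indices $\alpha+j$. In both cases $S_n\ge(\delta^*)^3/8$. $\square$

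## 3. A lower bound for all directions and all one-dimensional rules

Put

$$(3.1)\qquad V=\min(M,\ M^{2-2/k}/\Delta^2),\qquad U=M^{2-1/k}/\Delta,$$

and, for a sufficiently small $c_1=c_1(k)$,

$$(3.2)\qquad J=\Big\lfloor c_1\max\Big\{V,\ \frac{\min(M^{1/k},U^{2/(2k+1)})}{\log^2M}\Big\}\Big\rfloor .$$

**LEMMA 3.1.** *If $J\ge1$, there is a $\Delta$-separated set $\Omega$ of at most $M/2$ points such that $L(\Omega,a,\sqrt J)\ge5J$ for every direction $a$.*

**PROOF.** Suppose first that the maximum in (3.2) is $V$. Take $\Omega=\Delta\{1,\dots,q\}^k$ with $q=\lfloor(M/2)^{1/k}\rfloor$. Each projection lies in an interval of length $\sqrt k\,q\Delta$, so

$$L(\Omega,a,\sqrt J)\ge\frac{q^k}{1+\sqrt k\,q\Delta/\sqrt J}\ge c\sqrt{JV}\ge5J .$$

Otherwise put $q_0=c_2(M/\log^3M)^{1/k}$, where $c_2$ is small and is fixed before $c_1$. Then $5J\le q_0$. Apply Lemma A.1 with $\ell=5J$ and $Q=\lfloor q_0/\ell\rfloor$, so that $q_0/2\le q\le q_0$. Dilate the resulting set by $\Delta$. It has at most $M/2$ points, and each projection has $5J$ of them in an interval of length at most

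$$C\Delta J^{k+1}q_0^{1-2k}\le C\sqrt J\,\frac{J^{k+1/2}(\log M)^{6-3/k}}{U}\le\sqrt J .$$

The last inequality follows from (3.2) and $2k+1\ge6-3/k$. $\square$

**THEOREM 3.1.** *If $J\ge1$, there is $f\in\mathcal G$ with equal mixing ratios such that the following hold for every $n\le ce^{J/24}$.*

*(i) Every projection estimator has $P_f\{\hat m_n<m\}\ge1/2$.*

*(ii) If $\lambda_{m-1}(n)>4C_0+1$, then $P_f\{\hat m_n(a)<m\text{ for all directions }a\}\ge3/4$.*

**PROOF.** Take as means the $m\le M/2$ points of Lemma 3.1. For each $a$, Lemma 2.1 applied to $z_i=a'\mu_i$ gives a mixture

$$f_a(x)=\sum_iq_i\,n(x\mid\mu_i,I).$$

It belongs to $\mathcal G$ and has $m-1$ components. Let $g_a$ and $G_a$ be the pdf and cdf of its projection on $a$.

(i) Condition on the list $(a_\gamma,\psi_\gamma)$. Write $X_j=\mu_{i(j)}+\varepsilon_j$ with $\varepsilon_j$ standard normal, and let $B$ be the event $\max_j\|\varepsilon_j\|^2\le J/6$. Since $\mathrm E\exp(\|\varepsilon_j\|^2/4)=2^{k/2}$, we have $P(B^c)\le n2^{k/2}e^{-J/24}\le1/8$.

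On $B$, for all $a$ and $j$, the value $a'X_j$ lies in the set

$$T_a=\{y:h_a(y)\ge e^{-J/12}/(3m)\}.$$

By (2.6), $g_a\ge(1-15Je^{-J/12})h_a$ on $T_a$. For small $c$ we have $15nJe^{-J/12}\le1/3$, and so $\prod_jg_a(y_j)\ge\frac23\prod_jh_a(y_j)$ on $T_a^n$. Therefore

$$P_f\{B,\ \psi_\gamma\ge m\}\le\tfrac32P_{f_{a_\gamma}}\{\psi_\gamma>m-1\}\le\tfrac32\alpha_\gamma .$$

Summing over $\gamma$ gives $P_f\{\hat m_n\ge m\}\le1/8+3/8$.

(ii) By (2.5), $D_n\le4C_0/\sqrt n$ with probability at least $3/4$. By (2.6) and $5J\le m$, we have $\|G_a-H_a\|_\infty\le e^{-J/6}\le n^{-1/2}$. On that event, Lemma 2.3 gives $S_n(G_a\mid a)\le(4C_0+1)^2/n$ for all $a$. $\square$

*Remark 3.1.* A stopping rule can only lower the maximum, so the theorem covers every stopping rule. Moreover, $f_a$ uses only components of $f$. The theorem therefore also applies to Henna's known finite family, even when that family consists of exactly the $m$ true components.

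## 4. An upper bound in the case of one random direction

For a sufficiently large $C_1=C_1(k)$, let $\ell$ be the least of

$$(4.1)\qquad M,\qquad C_1(\sqrt M+V\log^2M),\qquad C_1(1+U^{2/3}),\qquad C_1\Lambda\log^4M,$$

where the last number is included only if $k=2$.

**LEMMA 4.1.** *If $\Omega$ is $\Delta$-separated, $|\Omega|\le M$ and $a$ is a random direction, then $P\{L(\Omega,a,\sqrt\ell)>\ell\}\le1/10$.*

**PROOF.** This is trivial if $\ell=M$, so let $\ell<M$. Rescale $\Omega$ to be 1-separated, and write $L=L(\Omega,a,w)$ with $w=\sqrt\ell/\Delta$. By Markov's inequality it suffices to show $\mathrm EL\le\ell/10$.

If $\ell$ is the second number in (4.1), then $V<M$, and Lemma B.1 gives

$$\mathrm EL\le C(\sqrt M+\sqrt{\ell V}\log M).$$

For the third number, note that the $j$-th nearest neighbour of any point of $\Omega$ is at distance at least $cj^{1/k}$. By (2.1),

$$\mathrm EL(L-1)\le Cw\sum_{x\ne y}\|x-y\|^{-1}\le CwM^{2-1/k},$$

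so $\mathrm EL\le1+C\ell^{1/4}U^{1/2}$.

For the fourth number, Lemma B.2 gives

$$\mathrm EL\le C\{1+\sqrt M(\ell^{1/2}\Delta^{-1}+\ell^{1/6}\Delta^{-1/3})\log^2M\}.$$

In each case the bound is at most $\ell/10$ when $C_1$ is large. $\square$

**THEOREM 4.1.** *Let $\lambda_r^2(n)=\log n$, and let $a$ be a random direction independent of the sample. If $n\ge\exp(C\ell\log^2M)$, then $\hat m_n(a)$ is a projection estimator, and $P_f\{\hat m_n(a)=m\}\ge3/4$ for every $f\in\mathcal G$.*

**PROOF.** Put $t_n=\sqrt{\log n/n}$. For each $a$, (2.4) gives $\|H_{n,a}-H_a\|_\infty<t_n$ except with probability $2/n^2$. On this event $\hat m_n(a)\le m$ by Lemma 2.3. This proves (2.3).

By (2.1), the projected means are $M^{-3}$-separated except with probability $C/M$. Together with Lemma 4.1, this shows that Lemma 2.2 applies to $H_a$ except with probability $1/10+C/M$. Let $\kappa$ be the lower bound in that lemma.

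Outside these exceptional events, every $G$ with fewer than $m$ components has

$$S_n(G\mid a)\ge(\kappa-t_n-1/n)^3/8\ge t_n^2,$$

provided $n\ge\kappa^{-4}$. Then $\hat m_n(a)=m$. The exceptional probabilities sum to less than $1/4$. $\square$

## 5. The sample size of the best projection estimator

We have $N_k\ge2$. Indeed, a rule based on one observation which answers 1 with probability at least $3/4$ under each single normal pdf does the same under their mixtures. Theorems 3.1 and 4.1 therefore give

$$(5.1)\qquad c(J+1)\le\log N_k(M,\Delta)\le C\ell\log^2M .$$

**THEOREM 5.1.** *For all sufficiently large $M$ and all $\Delta\ge1$, with $\Lambda$ as in (1.2),*

$$c\,\Lambda/\log^2M\le\log N_2(M,\Delta)\le C\Lambda\log^6M .$$

*In particular,*

$$\log N_2(M,M^\beta)=\begin{cases}M^{1-2\beta+o(1)},&0\le\beta\le1/4,\\ M^{(3-2\beta)/5+o(1)},&1/4\le\beta\le3/2,\\ M^{o(1)},&\beta\ge3/2.\end{cases}$$

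**PROOF.** The upper bound follows from (4.1) and (5.1). For $k=2$ we have $\Lambda=1+V+U^{2/5}$. If $\Delta\ge M^{1/4}$, then $U^{2/5}\le M^{1/2}$. If $\Delta\le M^{1/4}$, then $U^{2/5}\le V$. In both cases (3.2) gives $J+1\ge c\Lambda/\log^2M$. $\square$

**THEOREM 5.2.** *Let $k\ge2$ be fixed, let $M$ be sufficiently large, and let $U,V$ be as in (3.1).*

*(i) If $1\le\Delta\le M^{3/4-1/k}$, then $cV\le\log N_k(M,\Delta)\le CV\log^4M$.*

*(ii) For all $\Delta\ge1$,*

$$c\,\frac{\min(M^{1/k},U^{2/(2k+1)})}{\log^2M}\le\log N_k(M,\Delta)\le C(1+U^{2/3})\log^2M .$$

*Thus $\log N_k(M,M^\beta)$ grows at least as a positive power of $M$ if $0\le\beta<2-1/k$, and is $O(\log^2M)$ if $\beta\ge2-1/k$.*

**PROOF.** Insert (3.2) and (4.1) in (5.1). In case (i), use $V\ge\sqrt M$. $\square$

## 6. Two estimators of other forms

For well-separated mixtures, the cost found above comes from taking a maximum of separate estimates. It disappears even for an estimator which sees only the functions $H_{n,a}$, if one mixture is fitted to all of them at once. Doss *et al.* (2023) use a joint fit to projections to estimate the mixing distribution.

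Let $\bar m_n$ be the number of connected components of the graph joining observations at distance less than $\Delta/2$. Let $\tilde m_n$ be the least $r$ for which some mixture of $r$ pdf's $n(x\mid\mu,I)$ has projected cdf's $G_a$ satisfying

$$\sup_a\|G_a-H_{n,a}\|_\infty\le4C_0/\sqrt n .$$

**THEOREM 6.1.** *Let $\Delta\ge C\sqrt{\log M}$ and $f\in\mathcal G$. Then $P_f\{\bar m_n=m\}\ge3/4$ for $n=\lceil M\log(8M)\rceil$, and $P_f\{\tilde m_n=m\}\ge3/4$ for $n\ge CM^4$.*

**PROOF.** For the first assertion, every component is sampled except with probability $Me^{-n/M}\le1/8$. Every observation is at distance less than $\Delta/4$ from its mean except with probability $n2^{k/2}e^{-\Delta^2/64}\le1/8$. When both hold, $\bar m_n=m$.

For the second, work on the event $D_n\le4C_0/\sqrt n$, on which $\tilde m_n\le m$. Let $g$ have fewer than $m$ components. Some $\mu_i$ is at distance at least $\Delta/2$ from all means of $g$, and so

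$$\int e^{-\|x-\mu_i\|^2/2}(f-g)\,dx\ge2^{-k/2}(1/M-e^{-\Delta^2/16})\ge c/M .$$

The kernel is an average of the functions $\cos\xi'(x-\mu_i)$. Hence the projected pdf's satisfy $\|h_a-g_a\|_1\ge c/M$ for some $a$.

The real exponential sum $(h_a-g_a)/\phi$ has fewer than $2M$ terms, and so has fewer than $2M$ zeros. Thus $\|H_a-G_a\|_\infty\ge c/M^2>8C_0/\sqrt n$, and $g$ is rejected. $\square$

## 7. Discussion

Theorem 5.1 answers Henna's closing questions in the worst case for $k=2$. Under (2.3), no choice of directions, thresholds or one-dimensional bias correction improves on his statistic with one random direction by more than a power of $\log M$ in $\log n$. The proof also locates the source of the underestimation. Each direction can dispense with some component, although no component can be dispensed with in all directions at once. A joint fit, as in Section 6, removes the difficulty.

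The results have three limits. They concern large $M$ and the least favourable mixture, so they do not conflict with Henna's simulations for $m\le4$. The upper bounds use the known covariance, whereas the lower bounds persist in any larger normal family containing $\mathcal G$. Finally, for $k\ge3$ and $3/4-1/k<\beta<2-1/k$, we have shown that $\log N_k(M,M^\beta)$ lies between two positive powers of $M$, but we have not determined the power.

## Appendix A

We construct a separated set all of whose projections contain a tight cluster. It is built from projective images of a lattice, which is the extremal example for the Szemerédi–Trotter theorem. That idea underlies the Furstenberg sets of Wolff (1999). The second moment argument and the covering by random rotations are standard devices.

**LEMMA A.1.** *Let $\ell\ge2$ and $Q\ge1$ be integers, and put $q=\ell Q$. There is a 1-separated $\Omega\subset\mathbb R^k$ with $|\Omega|\le Cq^k\log^3q$ such that*

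$$L(\Omega,a,C\ell^{k+1}q^{1-2k})\ge\ell\quad\text{for every direction }a.$$

**PROOF.** *Step 1: lines.* Write $x=(\bar x,x_k)$ and $\Gamma=q^{-1}\mathbb Z^k\cap[0,3]^k$. Let $\mathcal L$ be the set of pairs $(z,v)$ of integer vectors with

$$\bar z\in[0,q)^{k-1},\qquad0\le z_k<Q,\qquad v\in[Q,2Q)^k,\qquad\gcd(v_1,v_k)=1 .$$

Coprime pairs have positive density, so $cq^{k-1}Q^{k+1}\le|\mathcal L|\le q^{k-1}Q^{k+1}$. Put $\epsilon=1/|\mathcal L|$. Then $q^{-2k}\le\epsilon\le C\ell^{k+1}q^{-2k}$.

The $\ell$ points $(z+jv)/q$, $0\le j<\ell$, belong to $\Gamma$. They lie on the line $\bar x=u+x_ks$, where $s=\bar v/v_k$ and $u=(\bar z-z_ks)/q$ are bounded. Different pairs give different lines, since $v$ is primitive and $0\le z_k<Q\le v_k$.

For $1\le\xi\le2$, let $\Psi_\xi(x)=(\bar x,1)/(x_k+\xi)$. Its inverse is Lipschitz on $[0,3]^{k-1}\times[1/5,1]$, so $\Psi_\xi(\Gamma)$ is $c/q$-separated. On the line above,

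$$(A.1)\qquad \Psi_\xi(x)=(s,0)+\frac{y}{x_k+\xi},\qquad y=(u-\xi s,\,1).$$

Thus the images of its $\ell$ points project on $a$ into an interval of length $|a'y|$. Note that $1\le\|y\|\le C$.

*Step 2: many directions.* Let $\xi$ be uniform on $[1,2]$, and let $a$ be an independent random direction. Let $W$ count the members of $\mathcal L$ with $|a'y|\le\epsilon$. By (2.1), $\mathrm EW\ge c$.

Two vectors $y,y^*$ with last coordinate one span a parallelogram of area at least $\|y-y^*\|$. Bounding the volume of the intersection of two slabs with the unit ball therefore gives

$$(A.2)\qquad P\{|a'y|\le\epsilon,\ |a'y^*|\le\epsilon\mid\xi\}\le\frac{C\epsilon^2}{\epsilon+\|y-y^*\|}.$$

Fix $(z,v)$. We claim that

$$(A.3)\qquad \sum_{(z^*,v^*)\in\mathcal L}\mathrm E\,\frac1{\epsilon+\|y-y^*\|}\le C|\mathcal L|\log^2q .$$

The pair $(z,v)$ itself contributes $|\mathcal L|$. For the other pairs with $v^*=v$, the differences $u-u^*$ are distinct, nonzero, bounded points of $(qv_k)^{-1}\mathbb Z^{k-1}$. They contribute at most $C(qQ)^{k-1}\log q\le C|\mathcal L|\log q$.

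If $v^*\ne v$, then $\|y-y^*\|\ge\|s-s^*\|\,|\xi-\xi_0|$ for some real $\xi_0$. The expectation is then at most $C\log q/\|s-s^*\|$. There are $q^{k-1}Q$ choices of $z^*$, so it remains to show

$$(A.4)\qquad\sum_{v^*\ne v}\|s-s^*\|^{-1}\le CQ^k\log q .$$

There are at most $Q^{k-2}$ terms with $(v_1^*,v_k^*)=(v_1,v_k)$, and each is at most $2Q$. For the remaining terms, the integer $j=v_1v_k^*-v_kv_1^*$ satisfies $0<|j|\le4Q^2$, and $\|s-s^*\|\ge|j|/(4Q^2)$. Moreover $j$ determines $(v_1^*,v_k^*)\in[Q,2Q)^2$, because two solutions differ by an integer multiple of $(v_1,v_k)$. Summing over $j$ and the other $k-2$ coordinates proves (A.4), and hence (A.3).

By (A.2) and (A.3), $\mathrm EW^2\le C\log^2q$. So $P\{W>0\}\ge(\mathrm EW)^2/\mathrm EW^2\ge c/\log^2q$. Fix $\xi$ for which the set $\mathcal A=\{a:W>0\}$ has probability at least $c/\log^2q$.

*Step 3: all directions.* Take an $\epsilon$-net of the sphere with at most $(3/\epsilon)^k$ points. Take $K=\lceil C\log^3q\rceil$ independent uniform rotations $O_j$. The probability that the sets $O_j\mathcal A$ fail to cover the net is at most

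$$(3/\epsilon)^k\exp(-cK/\log^2q)<1 .$$

Fix rotations for which they cover it. Then every direction $a$ has $|a'O_jy|\le C\epsilon$ for some $j$ and some member of $\mathcal L$.

Dilate the sets $O_j\Psi_\xi(\Gamma)$ by $Cq$, translate them far from each other, and let $\Omega$ be their union. By (A.1), each projection of $\Omega$ has $\ell$ points in an interval of length $Cq\epsilon\le C\ell^{k+1}q^{1-2k}$. $\square$

## Appendix B

Here $a$ is a random direction. The first lemma is the classical $L^2$ estimate for the maximal Radon transform (Oberlin and Stein (1982)) in the form we need. In the plane it is a version of the Kakeya estimate of Córdoba (1977).

**LEMMA B.1.** *If $\Omega\subset\mathbb R^k$ is 1-separated and $|\Omega|=p\ge1$, then for all $w>0$,*

$$\mathrm EL(\Omega,a,w)\le C\{\sqrt p+wp^{1-1/k}\log(2p)\}.$$

**PROOF.** Put $u(\xi)=\sum_{x\in\Omega}e^{\mathrm i\xi'x}$. Majorizing the indicator of an interval by a Gaussian gives

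$$(B.1)\qquad L(\Omega,a,w)\le Cw\int_0^\infty|u(ra)|e^{-w^2r^2/2}dr .$$

By separation,

$$\int_{\|\xi\|\le R}|u|^2d\xi\le CR^k\sum_{x,y\in\Omega}e^{-R^2\|x-y\|^2/2}\le Cp(R^k+1).$$

Polar coordinates and the Cauchy–Schwarz inequality then give

$$\mathrm E\int_{R/2}^R|u(ra)|\,dr\le C\sqrt p\,(R+R^{1-k/2}).$$

In (B.1), use $|u|\le p$ for $r\le p^{-1/k}$, and use the last bound for $R=2^jp^{-1/k}$, $j\ge1$. The initial range and each of the $O(\log 2p)$ values $R\le1$ contribute at most $Cwp^{1-1/k}$. The values $R>1$ contribute at most $C\sqrt p\sum_RwRe^{-w^2R^2/8}\le C\sqrt p$. $\square$

For thin strips in the plane, the term $\sqrt p$ can be reduced by the factor $w^{1/3}$, up to logarithms. Lemma A.1 shows that this power of $w$ is best possible. The exponent is that of the Szemerédi–Trotter theorem, whose analogues for well-spaced tubes in a bounded region are due to Guth *et al.* (2019) and Fu *et al.* (2022). Our set may have any diameter, and the loss is only logarithmic. The rescaling within short arcs follows Guth *et al.* (2019).

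**LEMMA B.2.** *If $\Omega\subset\mathbb R^2$ is 1-separated and $|\Omega|\le M$, then for all $w>0$,*

$$\mathrm EL(\Omega,a,w)\le C\{1+\sqrt M(w+w^{1/3})\log^2M\}.$$

**PROOF.** By Lemma B.1 we may assume $w\le1/2$.

*Step 1: gaps.* Let $S$ be a strip of width $w$ with normal $a$. Order $\Omega\cap S$ by the coordinate along $S$. Successive coordinates differ by at least $1/2$. For $d=1/2,1,2,4,\dots$, let $Z_d(S)$ be the set of points whose gap to the next point lies in $[d,2d)$. This set is $d$-separated. Each of its points $x$ has a partner $y\in\Omega$ with

$$(B.2)\qquad d\le\|x-y\|\le3d,\qquad|a'(x-y)|\le w .$$

The scales $d>M^2$ together contribute no more than the number of pairs of $\Omega$ with $\|x-y\|>M^2$ and $|a'(x-y)|\le w$. By (2.1), that number has bounded expectation. It therefore suffices to prove, for each of the $O(\log M)$ other scales, that

$$(B.3)\qquad \mathrm E\max_S|Z_d(S)|\le C\sqrt M\,w^{1/3}\log M .$$

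Put $T=w^{-2/3}$. Call $x\in\Omega$ *heavy* if more than $T$ points of $\Omega$ lie within $3d$ of it, and *light* otherwise.

*Step 2: heavy points.* Let $Y$ be a maximal $d$-separated set of heavy points. The discs of radius $3d$ about its points have bounded overlap, so $|Y|\le CM/T$.

Each heavy point of $Z_d(S)$ is within $d$ of a point of $Y$, and each point of $Y$ serves a bounded number of them. Their number is thus at most $CL(d^{-1}Y,a,3)$ for every $S$. By Lemma B.1, the expectation of this bound is at most

$$C\sqrt{M/T}\log M=C\sqrt M\,w^{1/3}\log M .$$

*Step 3: light points.* The number of pairs $(x,y)$ with $x$ light and $d\le\|x-y\|\le3d$ is at most

$$M\min(T,Cd^2)\le CMd\sqrt T .$$

Divide the circle into equal arcs $I$ of length between $w/(2d)$ and $w/d$. Let $a_I$ be the midpoint of $I$, and let $b_I$ be a direction perpendicular to $a_I$. Let $\Omega_I$ consist of the first members $x$ of those pairs for which $|a_I'(x-y)|\le3w$. Each pair qualifies for a bounded number of arcs. Hence

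$$(B.4)\qquad\text{the average of }|\Omega_I|\text{ over the arcs is at most }CwM\sqrt T .$$

By (B.2), if $a\in I$, then all light points of $Z_d(S)$ lie in $\Omega_I$.

Put $A_Ix=(a_I'x/w,\ b_I'x/d)'$, and round $A_I\Omega_I$ to a set $Y_I\subset\mathbb Z^2$. Write $a=a_I\cos\theta+b_I\sin\theta$ and $t=(d/w)\tan\theta$. Then

$$a'x=w\cos\theta\,(1,t)A_Ix .$$

Given $a\in I$, we have $|\theta|\le1/2$ and $|t|\le1$, and the density of $t$ is at most 2. So the direction $\tilde a$ of $(1,t)'$ has bounded density on the circle, and $A_IS$ is a strip of width at most 2 with normal $\tilde a$.

The points rounded to one lattice point lie in a $w\times d$ rectangle, which contains a bounded number of points of $Z_d(S)$. The number of light points of $Z_d(S)$ is thus at most $CL(Y_I,\tilde a,4)$ for every $S$. By Lemma B.1, the conditional expectation of this bound is at most $C|\Omega_I|^{1/2}\log M$.

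Averaging over $I$ by Jensen's inequality and (B.4) gives

$$C(wM)^{1/2}T^{1/4}\log M=C\sqrt M\,w^{1/3}\log M .$$

This proves (B.3). $\square$
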